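\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathfrak{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sumd}{\sideset{}{^*}\sum}
\DeclareMathOperator{\Var}{Var}
\title{A Short Proof of the Limiting Distribution of Nonparametric Relative Entropy in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Li, Zhang, Winter and Burnley for the kernel estimator of relative entropy (RlEn) under serial independence. The proof has two steps. We first normalize each density estimate by the smoothed density, which cancels the bias exactly. We then control the rest by second moments. The variance in the printed theorem tends to zero, so its limit is degenerate. We prove that statement, and with one further lemma we prove a non-degenerate central limit theorem on the same range of bandwidths. It has a corrected variance, which includes a boundary term. Three examples show that the printed hypotheses must be supplemented and that the printed variance does not standardize the estimator.
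\end{abstract}

\section{Introduction}\label{sec:intro}
Entropy measures of serial dependence are used in physiology, sports science and econometrics. For instance, \citet{li} detect muscle fatigue by reducing each contraction to one number, the relative entropy (RlEn) between the joint law of $m+1$ consecutive observations and the product law obtained by separating the last observation from the others. Their main result, Theorem~3.1, gives the null distribution of a kernel estimator of this number.

\citet{robinson} based a test of independence on kernel entropy estimates and sample splitting. \citet{hw} removed the splitting and derived a limit theory for pairs $(X_t,X_{t-j})$. \citet{li} adapt that argument to consecutive variables. They use eighteen auxiliary statements, and leave the final central limit step to an analogy with Theorems A.6--A.9 of \citet{hw}. We know of no shorter treatment.

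The printed theorem needs care in two respects. First, its variance is of order $1/n$, so it asserts convergence to zero. We prove this as Theorem~\ref{thm:printed}. Read instead as a statement about the standardized estimator, it is false, and Theorem~\ref{thm:clt} gives the correct version. Second, its proof uses hypotheses that the statement omits, and without them the statement is false. Table~\ref{tab:hyp} lists them. We assume nothing beyond what that proof uses, and for the usual kernels we cover every bandwidth allowed by the printed statement.

\begin{table}[htbp]
\centering
\caption{Hypotheses of the theorem. Lemma numbers refer to \citet{li}. Their Lemma D.5 is stated in dimension $m$ and is also needed in dimension $m+1$.}\label{tab:hyp}
\small
\begin{tabular}{llll}
\toprule
 & Printed statement & Printed proof & This article\\
\midrule
I.i.d.\ observations & no & Lemmas E.1, E.2 & yes\\
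Bounded kernels & no & implicit in Lemma D.5 & yes\\
$nh^{m+1}/\log n\to\infty$ & no & Lemma D.5 & not for the usual kernels\\
$nh^{m+13}\to0$ & yes & yes & only $h\to0$\\
Twice differentiable density & yes & yes & only continuity\\
\bottomrule
\end{tabular}
\end{table}

The tools are classical. Expanding a kernel estimate about its mean is an old device in independence testing; see \citet{rosenblatt}. The martingale treatment of degenerate $U$-statistics is that of \citet{hall}, and it is also used by \citet{hw}. \citet{kandasamy} and \citet{moon} apply the Efron--Stein inequality to leave-one-out estimators of divergences. Their variance bounds are of order $1/n$, which is too coarse under independence. Our simplification comes from a local form of that bound, Lemma~\ref{lem:es}, which handles both the Taylor remainder and the quadratic variation of the martingale.

Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:examples} contains the examples and Section~\ref{sec:discussion} the limitations. The proofs are in the appendices.

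\section{Methodology}\label{sec:method}
Fix $m\ge1$. For observations $X_1,\dots,X_{n+m}$ in $[0,1]$ and a bandwidth $h$, write
\[
d=m+1,\qquad \lambda=nh^{d},\qquad Z_i=(X_i,\dots,X_{i+m}),\quad 1\le i\le n.
\]
Given a kernel $K$, put $\omega(\rho)=\int_{-1}^\rho K$ and $\chi(\rho)=\omega(\rho)^{-1}\int_\rho^1uK(u)\,du$. For $0\le\rho<1$ and $\alpha=2-\rho$, the Jackknife kernel of \citet{rice} is
\[
k_\rho(u)=(1+\beta)\frac{K(u)}{\omega(\rho)}-\frac{\beta}{\alpha}\,\frac{K(u/\alpha)}{\omega(\rho/\alpha)},
\qquad \beta=\frac{\chi(\rho)}{\alpha\chi(\rho/\alpha)-\chi(\rho)}.
\]
We set $k_1=K$, and $k(x,y)=h^{-1}k_\rho((x-y)/h)$ with $\rho=\min\{x/h,(1-x)/h,1\}$.

\begin{assumption}\label{ass:kernel}
$K$ is even, vanishes outside $[-1,1]$ and has integral one, and $\sup_{\rho,u}|k_\rho(u)|<\infty$.
\end{assumption}

For $h<1/4$ it follows that $\int_0^1k(x,y)\,dy=1$ and $|k(x,y)|\le Ch^{-1}\one\{|x-y|\le2h\}$.

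Let $B_1=\{0,\dots,m\}$, $B_2=\{0,\dots,m-1\}$ and $B_3=\{m\}$. The three leave-one-out density estimates and the RlEn estimator are
\[
\hat f_{is}=\frac1{n-1}\sum_{j\ne i}\prod_{r\in B_s}k(X_{i+r},X_{j+r}),
\qquad
\En=\frac1n\sum_{i:\ \min_s\hat f_{is}>0}\log\frac{\hat f_{i1}}{\hat f_{i2}\hat f_{i3}}.
\]

\section{Theory}\label{sec:theory}
\citet{li}, following \citet{hw}, compare each density estimate with the true density. This produces several bias terms, which must be shown to cancel approximately. We compare with the smoothed density instead.

\begin{assumption}\label{ass:density}
The $X_t$ are i.i.d.\ with a continuous positive density $p$ on $[0,1]$. Moreover $h\to0$ and $(\log n)^{1/2}/\lambda\to0$.
\end{assumption}

The smoothed density $\bar p(x)=\int k(x,y)p(y)\,dy$ then converges uniformly to $p$. Define
\[
w(x,y)=\frac{k(x,y)}{\bar p(x)},\qquad
W_s(x,y)=\prod_{r\in B_s}w(x_r,y_r),\qquad
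U_{is}=\frac1{n-1}\sum_{j\ne i}\bigl[W_s(Z_i,Z_j)-1\bigr].
\]
Since $B_1$ is the disjoint union of $B_2$ and $B_3$, the factors $\bar p$ cancel:
\begin{equation}\label{eq:cancel}
\frac{\hat f_{i1}}{\hat f_{i2}\hat f_{i3}}=\frac{1+U_{i1}}{(1+U_{i2})(1+U_{i3})},
\qquad\text{while}\qquad \int w(x,y)p(y)\,dy=1.
\end{equation}
No bias remains. We only have to exclude estimates that are positive but extremely small.

\begin{assumption}\label{ass:small}
At least one of the following holds.
\begin{enumerate}
\item[(i)] $\lambda/\log n\to\infty$.
\item[(ii)] There are $C,\delta>0$ such that $\{u:k_\rho(u)\ne0,\ |k_\rho(u)-t|\le\epsilon\}$ has Lebesgue measure at most $C\epsilon^\delta$ for all $\rho\in[0,1]$, $t\in\mathbb R$ and $\epsilon>0$.
\item[(iii)] $K$ is the uniform kernel.
\end{enumerate}
\end{assumption}

The triangular, Epanechnikov, biweight, triweight and tricube kernels satisfy Assumption~\ref{ass:kernel} and (ii), by Lemma~\ref{lem:kernel}.

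We now recall the constants of \citet{li}. Let $\kappa=\int K^2$, $\tau_1=\int_{-1}^1(K*K)^2$ and $\tau_2=\int K\cdot(K*K)$. Their centring consists of $d_0=\kappa^d/[(n-1)h^d]$ and a deterministic sequence $d_1=O(1/n)$. Their variance is
\[
\sigma_*^2=2\beta_0\kappa^m+\beta_1\tau_1^m+2\beta_2\tau_2^m,\qquad
\beta_l=\frac{2n(n-m)(n-m+1)}{n^2(n-1)^2}\times
\begin{cases}1,&l=0,\\ \bigl(\frac{n-2}{n-1}\bigr)^{3-l},&l=1,2.\end{cases}
\]
Each $\beta_l$ is asymptotic to $2/n$, so $N(0,\sigma_*^2)$ converges to the point mass at zero.

\begin{theorem}\label{thm:printed}
Under Assumptions~\ref{ass:kernel}, \ref{ass:density} and~\ref{ass:small}, $\En=O_p(\lambda^{-1}+n^{-1/2})$. Consequently
\[
\sqrt n\,h^{(m+1)/2}\bigl[2\En+d_0+d_1\bigr]\xrightarrow{d}N\bigl(0,\lim\sigma_*^2\bigr),\qquad \lim\sigma_*^2=0.
\]
\end{theorem}

To state the non-degenerate result, let $K_d(u)=\prod_{r=0}^mK(u_r)$ and
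\begin{gather*}
\ell(y)=\int w(x,y)p(x)\,dx,\qquad b=\E\ell(X_1)^2,\qquad q=\E w(X_1,X_2)^2\sim\kappa/h,\\
\gamma=\int_{\mathbb R^d}(2K_d-K_d*K_d)^2=4\kappa^d-4\tau_2^d+\Bigl(\int_{\mathbb R}(K*K)^2\Bigr)^d.
\end{gather*}
Here $\gamma>0$, because $2K_d-K_d*K_d$ has integral one.

\begin{theorem}\label{thm:clt}
Under the same assumptions there are constants $\mu_n=(q-1)(q^m-1)+O(n\lambda^{-3/2})$ such that
\[
\frac{2n\En+\mu_n}{\sigma_n}\xrightarrow{d}N(0,1),\qquad
\sigma_n^2=2\gamma h^{-(m+1)}+4n(b-1)(b^m-1).
\]
In particular $\mu_n\sim nd_0$. If $nh^{2(m+1)}\to\infty$, one may take $\mu_n=(q-1)(q^m-1)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. By passing to subsequences, they also hold when $m$ varies with $n$ and stays below a bound $M$.

\section{Examples}\label{sec:examples}
In all three cases $m=1$, $p\equiv1$, and the printed hypotheses of \citet{li} are satisfied.

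\subsection{Case 1: Independence of consecutive variables}
The printed null hypothesis only requires $X_{i+m}$ to be independent of its $m$ predecessors. Let $X_t$ alternate between two independent uniform variables. This process is strictly stationary and satisfies that hypothesis. With the Epanechnikov kernel and $h=n^{-1/3}$, almost surely $\hat f_{i1}\sim K(0)^2/(2h^2)$ and $\hat f_{i2},\hat f_{i3}\sim K(0)/(2h)$, uniformly in $i$. Hence $\En\to\log2$, and the conclusion of Theorem~\ref{thm:printed} fails.

\subsection{Case 2: A very flat kernel}
Assumption~\ref{ass:small} cannot be dropped. Take i.i.d.\ data, $\lambda=(\log n)^{3/4}$, and $K(u)\propto\exp\{-(1-|u|)^{-8}\}$ on $(-1,1)$. Lemma~\ref{lem:kernel} gives Assumption~\ref{ass:kernel}. Let $Y_i$ indicate the following event: $Z_i\in[\frac15,\frac25]\times[\frac35,\frac45]$, exactly one other $Z_j$ lies in the box $Z_i+(-h,h)^2$, and its distance from $Z_i$ in the maximum norm exceeds $(1-n^{-1/4})h$. If $Y_i=1$, then $0<\hat f_{i1}\le Ce^{-n^2}$.

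All the $Z_j$ avoid a fixed box of side $2h$ with probability at least $e^{-C\lambda}$. Indeed, given the odd-indexed observations, each even-indexed one must independently avoid a set of length $\pi_t\le4h$ with $\E\pi_t\le8h^2$. The bound follows from $1-\pi_t\ge e^{-2\pi_t}$ and Jensen's inequality. Two consecutive $Z_j$ cannot both lie in our box, since its two sides are disjoint intervals. Conditioning on $Z_i$ and $Z_j$ and summing over $|j-i|>1$ therefore gives $\E Y_i\ge c\lambda n^{-1/4}e^{-C\lambda}$. Thus $\E\sum Y_i\ge n^{3/4-o(1)}$.

Lemma~\ref{lem:es} with $\eta_i=\lambda$ gives $\Var\sum Y_i\le Cn\lambda^2$. So with probability tending to one some $Y_i$ equals one. By Lemma~\ref{lem:tail}, with probability tending to one all $\hat f_{i2},\hat f_{i3}$ exceed $1/2$, and every summand of $n\En$ is then at most $C\log n$. Hence $\En\to-\infty$ in probability.

\subsection{Case 3: The variance}
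Take i.i.d.\ data and the uniform kernel. Then $\beta\equiv1$ and
\begin{equation}\label{eq:uniform}
k_\rho(u)=\frac2{1+\rho}\one\{|u|\le1\}-\frac12\one\{|u|\le2-\rho\}.
\end{equation}
Here $\ell=1$ on $[3h,1-3h]$, but $\ell(th)=(t-1)/2+2\log(2/t)$ for $1<t<2$. Hence $b-1\asymp h$, and the second term of $\sigma_n^2$ has exact order $nh^2$. It dominates the first when $nh^4\to\infty$. This term is lost in Lemma D.6 of \citet{li}, which uses $\int k(x,y)\,dx=1$. That identity eventually holds for each fixed $y\in(0,1)$, but not uniformly in $y$.

Now let $h=n^{-1/3}$, so that the boundary term is negligible. We have $\kappa=1/2$, $\tau_1=7/24$, $\tau_2=3/8$ and $\int(K*K)^2=1/3$. Therefore $h^2\sigma_n^2\to79/72$, whereas $n\sigma_*^2\to49/12$. If $\sqrt\lambda\,[2\En+d_0+d_1]/\sigma_*$ were asymptotically standard normal, convergence of types would force these two limits to agree. So that reading of the printed theorem is false.

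\section{Discussion}\label{sec:discussion}
The printed limit follows from identity~\eqref{eq:cancel} and two elementary lemmas, together with a small-value estimate when $\lambda/\log n\not\to\infty$. One more lemma gives the actual fluctuations. We do not treat unbounded kernels, dependent data or unbounded lag order. We have shown that the closed form of $\mu_n$ is accurate enough only when $nh^{2(m+1)}\to\infty$. The quantities $q$ and $b$ depend on $p$ and would have to be estimated in a test.

\begin{thebibliography}{99}
\bibitem[Efron and Stein(1981)]{es} Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\bibitem[Hall(1984)]{hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\bibitem[Hong and White(2005)]{hw} Hong, Y. and H. White (2005). Asymptotic distribution theory for nonparametric entropy measures of serial dependence. \emph{Econometrica} 73, 837--901.
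\bibitem[Kandasamy et~al.(2014)]{kandasamy} Kandasamy, K., A. Krishnamurthy, B. P\'oczos, L. Wasserman and J.~M. Robins (2014). Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations. arXiv:1411.4342.
\bibitem[Li et~al.(2024)]{li} Li, J., J. Zhang, S.~L. Winter and M. Burnley (2024). Modelling loss of complexity in intermittent time series and its application. arXiv:2411.14635.
\bibitem[McLeish(1974)]{mcleish} McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\bibitem[Moon et~al.(2016)]{moon} Moon, K.~R., K. Sricharan, K. Greenewald and A.~O. Hero III (2016). Ensemble estimation of information divergence. arXiv:1601.06884.
\bibitem[Rice(1984)]{rice} Rice, J. (1984). Boundary modification for kernel regression. \emph{Comm. Statist. Theory Methods} 13, 893--900.
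\bibitem[Robinson(1991)]{robinson} Robinson, P.~M. (1991). Consistent nonparametric entropy-based testing. \emph{Rev. Econom. Stud.} 58, 437--453.
\bibitem[Rosenblatt(1975)]{rosenblatt} Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. \emph{Ann. Statist.} 3, 1--14.
\bibitem[Steele(1986)]{steele} Steele, J.~M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 753--758.
\end{thebibliography}

\appendix
\section{Limiting Distribution of the Relative Entropy}\label{app:main}
Throughout, $n$ is large, the constants $c,C>0$ do not depend on $n$ or on the indices, and $|\cdot|$ is the maximum norm. The three lemmas of this appendix do not use Assumption~\ref{ass:small}.

Let $\nu$ be the law of $Z_i$. \emph{Window $i$} is the set $\{i,\dots,i+m\}$, and $\sum^*$ is a sum over indices whose windows are pairwise disjoint. We write $A_{ij}=A(Z_i,Z_j)$. Call a kernel $A$ \emph{local} if $|A|\le C\Omega$, where
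\[
\Omega(x,y)=\prod_{r=0}^m\bigl(1+h^{-1}\one\{|x_r-y_r|\le4h\}\bigr).
\]
A local kernel is bounded by $Ch^{-d}$, and the $\nu$-integral of $|A|$ in either argument is bounded by $C$. Hence $\int A^2\,d\nu^2\le C\sup|A|$. The kernels $W_s-1$ are local. Call a function \emph{canonical} if its $\nu$-integral in each argument vanishes.

\begin{lemma}\label{lem:tail}
Let $A$ be local, with $\int A(x,y)\,\nu(dy)=0$ for all $x$ and $|A|\le Ch^{-e}$ for some $e\le d$. Let $U=(n-1)^{-1}\sum_{j\in J}A_{ij}$ with $J\subset\{1,\dots,n\}$. If a set $T$ of at most $4d$ indices contains window $i$, then for $t,r>0$
\[
P(|U|>t\mid X_T)\le Ce^{-cnh^e\min(t,t^2)},\qquad \E(|U|^r\mid X_T)\le C_r\lambda^{-r/2}.
\]
\end{lemma}
\begin{proof}
The windows that meet $T$ contribute at most $C/(nh^e)$ to $U$. The tail bound is trivial when $t$ is less than twice this amount. Split the other $j$ into residue classes modulo $d$. Given $X_T$, the terms in one class are independent and centred. Their sizes and their total variance are at most $C/(nh^e)$. Bernstein's inequality gives the tail bound, and integration gives the moments.
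\end{proof}

\begin{lemma}\label{lem:ustat}
(a) If $\Phi$ is canonical in $r\le3$ arguments and the constants $c_{\mathbf i}$ lie in $[-1,1]$, then
\[
\E\Bigl(\sumd c_{\mathbf i}\Phi(Z_{i_1},\dots,Z_{i_r})\Bigr)^2\le Cn^r\int\Phi^2\,d\nu^r.
\]
(b) If $A$ is local, then $\Var\sum^*A_{ij}\le Cn^3$.
\end{lemma}
\begin{proof}
(a) Two terms are orthogonal unless every window of the second meets a window of the first. So each term has $O(1)$ partners, and the Cauchy--Schwarz inequality applies.

(b) Use the Hoeffding decomposition $A=A_0(x,y)+a_1(x)+a_2(y)+\text{const}$. Here $A_0,a_1,a_2$ are canonical, $a_1,a_2$ are bounded, and $\int A_0^2\le Ch^{-d}\le Cn$. Apply (a) to each part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:printed}]
There is $a>0$ such that, with probability tending to one, no $1+U_{i1}$ lies in $(0,n^{-a}]$. Under Assumption~\ref{ass:small}(i) this is immediate from Lemma~\ref{lem:tail} and a union bound; the other two cases are Lemma~\ref{lem:small}. Since $nh^m\ge n^{1/d}$, Lemma~\ref{lem:tail} with $e=m$ also gives $\max_i(|U_{i2}|\vee|U_{i3}|)\le1/2$ with probability tending to one. On these events \eqref{eq:cancel} gives $n\En=\sum_iF(U_i)$, where $U_i=(U_{i1},U_{i2},U_{i3})$ and
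\[
F(u)=\one\{1+u_1>n^{-a}\}\log\frac{1+u_1}{[(1+u_2)\vee\frac12]\,[(1+u_3)\vee\frac12]}.
\]
With $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,-1,-1)$, define $R$ by
\begin{equation}\label{eq:taylor}
F(u)=\sum_s\varepsilon_s\bigl(u_s-u_s^2/2\bigr)+R(u).
\end{equation}
Taylor's formula and the bound $\log n\le\lambda^2$ give
\begin{equation}\label{eq:R}
|R(u)|\le C|u|^3\ \text{ if }|u|\le\tfrac12,\qquad
|R(u)|\le C|u|^2\log n\le C\lambda^2|u|^8\ \text{ if }|u|>\tfrac12.
\end{equation}
By Lemma~\ref{lem:tail}, $\E|R(U_i)|\le C\lambda^{-3/2}$ and $\E U_{is}^2\le C/\lambda$. For the linear terms,
\[
\frac1n\sum_iU_{is}=\frac1{n(n-1)}\sumd(W_s-1)_{ij}+O(\lambda^{-1}),
\]
because there are $O(n)$ overlapping pairs, each of size $O(h^{-d})$. The first term on the right has mean zero, and variance $O(1/n)$ by Lemma~\ref{lem:ustat}(b). Hence $\En=O_p(\lambda^{-1}+n^{-1/2})$. Finally $d_0+d_1=O(\lambda^{-1})$, so $\sqrt\lambda\,[2\En+d_0+d_1]=O_p(\lambda^{-1/2}+h^{d/2})=o_p(1)$.
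\end{proof}

Theorem~\ref{thm:clt} needs one more variance bound. For a given $t$, a prime means that $X_t$ has been replaced by an independent copy. The inequality of \citet{es}, in the form of \citet{steele}, states that $\Var S\le\frac12\sum_t\E(S-S')^2$ for a square-integrable function $S$ of independent variables. Put $\theta_{it}=1$ if $t$ is in window $i$, and otherwise put
\[
\theta_{it}=\frac1n\sum_{j:\ t\in\text{window }j}\bigl[\Omega(Z_i,Z_j)+\Omega(Z_i,Z_j')\bigr].
\]

\begin{lemma}\label{lem:es}
Let $Y_i$ and $\eta_i\ge0$ be bounded functions of the sample such that $|Y_i-Y_i'|\le(\eta_i+\eta_i')\theta_{it}$ for all $i,t$. Suppose that $\E(\eta_i^2\mid X_T)\le\psi(Z_i)$ for every $T$ as in Lemma~\ref{lem:tail}. Then $\Var\sum_iY_i\le Cn\int\psi\,d\nu$.
\end{lemma}
\begin{proof}
Exchanging $X_t$ with its copy leaves $\theta_{it}$ unchanged. So the Efron--Stein and Cauchy--Schwarz inequalities give
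\[
\Var\sum_iY_i\le2\sum_t\E\Bigl(\sum_i\eta_i\theta_{it}\Bigr)^2
\le2\sum_{i,t,l}\E\bigl[\eta_i^2\theta_{it}\theta_{lt}\bigr]
\le2\sum_{i,t,l}\E\bigl[\psi(Z_i)\theta_{it}\theta_{lt}\bigr].
\]
In the last step we conditioned on the copy and on the observations in windows $i$, $l$ and $[t-m,t+m]$. Every $\theta$ is at most $C$. For all but $O(1)$ values of $l$, window $l$ avoids window $i$ and $[t-m,t+m]$, and integrating out $Z_l$ bounds $\theta_{lt}$ by $C/n$. So the sum over $l$ costs a constant factor. Likewise $\E(\theta_{it}\mid Z_i)\le C/n$ for all but $O(1)$ values of $t$, so the sum over $t$ costs another.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We start from $n\En=\sum_iF(U_i)$ and \eqref{eq:taylor}. Since $\sigma_n^2\ge2\gamma h^{-d}$, we may discard any term that is $o_p(h^{-d/2})$. In particular we may discard $O_p(1)$ and $O_p(\sqrt n/\lambda)$.

\emph{Step 1: the remainder.} Let $\eta_i=C(|U_i|^2+\lambda^3|U_i|^8)$. We claim that
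\[
|R(U_i)-R(U_i')|\le(\eta_i+\eta_i')\theta_{it}.
\]
If $t$ is in window $i$, this follows from \eqref{eq:R}. Otherwise $|U_i-U_i'|\le C\theta_{it}$. Put $\bar u=|U_i|\vee|U_i'|$. There are three cases.
\begin{itemize}
\item If $\bar u\le1/2$, the gradient of $R$ is $O(\bar u^2)$ on the segment from $U_i$ to $U_i'$.
\item If $\bar u>1/2$ and $U_{i1}=U_{i1}'$, then $R$ is Lipschitz on that segment with constant $C(1+\bar u)=O(\bar u^2)$.
\item If $\bar u>1/2$ and $U_{i1}\ne U_{i1}'$, then one of the terms $\Omega$ in $\theta_{it}$ is at least $h^{-d}$. So $\theta_{it}\ge1/\lambda$, and \eqref{eq:R} applies.
\end{itemize}
This proves the claim. Lemma~\ref{lem:tail} allows $\psi=C\lambda^{-2}$ in Lemma~\ref{lem:es}. Therefore
\begin{equation}\label{eq:rem}
\sum_iR(U_i)=\sum_i\E R(U_i)+O_p(\sqrt n/\lambda).
\end{equation}

\emph{Step 2: the linear and quadratic terms.} We have $\E\Omega_{ij}\le C$ for $i\ne j$. We also have
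\begin{equation}\label{eq:forest}
\E\,\Omega_{ij}\Omega_{il}\le C\quad\text{if $i,j,l$ are distinct and one of their windows avoids the other two.}
\end{equation}
Indeed, the edges $\{i+r,j+r\}$, $0\le r\le m$, form a union of paths. In \eqref{eq:forest} the isolated window either attaches leaves to such a forest or subdivides its edges. Integrating out one leaf at a time costs a bounded factor per edge.

Fix $s$ and write $W=W_s$ and $A=W-1$. The overlapping pairs contribute $O_p(1)$ to $\sum_iU_{is}$. In $\sum_iU_{is}^2=(n-1)^{-2}\sum A_{ij}A_{il}$, keep the triples with pairwise disjoint windows and those with $j=l$ disjoint from $i$. Of the other triples, $O(n^2)$ are covered by \eqref{eq:forest}, and the remaining $O(n)$ satisfy $\E|A_{ij}A_{il}|\le Ch^{-d}$. Thus
\[
\sum_i(2U_{is}-U_{is}^2)=\frac2{n-1}\sumd A_{ij}-\frac1{(n-1)^2}\Bigl[\sumd A_{ij}^2+\sumd A_{ij}A_{il}\Bigr]+O_p(1).
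\]
The kernel $h^dA^2$ is local. By Lemma~\ref{lem:ustat}(b),
\[
(n-1)^{-2}\sumd A_{ij}^2=\int A^2\,d\nu^2+O_p(1+\sqrt n/\lambda).
\]
Next, $\Gamma(y,z)=\int A(x,y)A(x,z)\,\nu(dx)$ is local. The function $A(x,y)A(x,z)-\Gamma(y,z)$ is canonical, with second moment $O(h^{-2d})$. Each disjoint pair $(j,l)$ admits $n+O(1)$ values of $i$. By Lemma~\ref{lem:ustat}(a),
\[
(n-1)^{-2}\sumd A_{ij}A_{il}=(n-1)^{-1}\sumd\Gamma_{jl}+O_p(1+\sqrt n/\lambda).
\]
Put $L_s(y)=\prod_{r\in B_s}\ell(y_r)=\int W(x,y)\,\nu(dx)$, which is bounded, and
\[
H_s(y,z)=W(y,z)+W(z,y)-\int W(x,y)W(x,z)\,\nu(dx)-1.
\]
The kernel $H_s$ is symmetric, local and canonical, and
\[
A(y,z)+A(z,y)-\Gamma(y,z)=H_s(y,z)+[L_s(y)-1]+[L_s(z)-1].
\]
Since $\int A^2\,d\nu^2=q^{|B_s|}-1$, we obtain
\begin{equation}\label{eq:quad}
\sum_i(2U_{is}-U_{is}^2)=1-q^{|B_s|}+\frac1{n-1}\sumd(H_s)_{ij}+2\sum_j[L_s(Z_j)-1]+o_p(h^{-d/2}).
\end{equation}

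\emph{Step 3: the martingale.} By Lemma~\ref{lem:ustat}(a), a canonical local kernel bounded by $Ch^{-m}$ contributes only $O_p(h^{-m/2})$ to \eqref{eq:quad}. This removes $H_2$ and $H_3$. It also removes $H^\circ(x,y)=\int H_1(x,y)p(x_m)\,dx_m$, so we may replace $H_1$ by $H=H_1-H^\circ$ in the terms with the later window first. Put
\[
G_j=\frac1{n-1}\sum_{i<j-m}H(Z_j,Z_i),\qquad
D=\sum_s\varepsilon_s(L_s-1)=(L_2-1)(L_3-1),\qquad
\xi_j=G_j+D(Z_j).
\]
Combining \eqref{eq:taylor}, \eqref{eq:rem} and \eqref{eq:quad} gives
\[
2n\En+\mu_n=2\sum_j\xi_j+o_p(h^{-d/2}),\qquad
\mu_n=(q-1)(q^m-1)-2\sum_i\E R(U_i).
\]
The claims about $\mu_n$ follow from $\E|R(U_i)|\le C\lambda^{-3/2}$ and $n\lambda^{-3/2}=h^{-d}\lambda^{-1/2}$. Integrating $\xi_j$ over $X_{j+m}$ gives zero, because $\E\ell(X_1)=1$. So the $\xi_j$ are martingale differences for the $\sigma$-fields $\sigma(X_1,\dots,X_{j+m})$.

\emph{Step 4: the limit.} Substitute $z=y+hu$. For a fixed interior point $y$, continuity of $p$ gives, for almost every $u$,
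\[
h^d\,[H_1(y,y+hu)+1]\longrightarrow\frac{(2K_d-K_d*K_d)(u)}{\prod_rp(y_r)}.
\]
The left side is bounded and vanishes for $|u|>4$. By dominated convergence $h^d\int H_1^2\,d\nu^2\to\gamma$. The same limit holds for $H$, since $\int(H^\circ)^2\,d\nu^2=O(h^{-m})$.

In $\E G_j^2$, the cross terms from disjoint windows vanish, and the $O(n)$ other cross terms are bounded by \eqref{eq:forest}. Hence $\sum_j\E G_j^2\sim\frac12\gamma h^{-d}$. Also $\E(G_j\mid Z_j)=0$ and $\int D^2\,d\nu=(b-1)(b^m-1)$. Therefore $4\sum_j\E\xi_j^2\sim\sigma_n^2$.

Since $D$ is bounded, Lemma~\ref{lem:tail} gives
\[
\E(\xi_j^2+\xi_j^4\mid X_T)\le\psi(Z_j),\qquad \psi=C(\lambda^{-1}+D^2),\qquad n\int\psi\,d\nu\le C\sigma_n^2.
\]
If $t$ is not in window $j$, then $|\xi_j-\xi_j'|\le C\theta_{jt}$. So Lemma~\ref{lem:es} applies to $Y_j=\xi_j^2$ with $\eta_j=C(|\xi_j|+\xi_j^2)$. It follows that $\Var\sum_j\xi_j^2$ and $\sum_j\E\xi_j^4$ are both $O(\sigma_n^2)=o(\sigma_n^4)$.

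Thus the martingale differences $\zeta_j=2\xi_j/\sigma_n$ satisfy $\max_j|\zeta_j|\to0$ in $L^2$ and $\sum_j\zeta_j^2\to1$ in probability. These two conditions imply $\sum_j\zeta_j\xrightarrow{d}N(0,1)$ \citep[Theorem 2.3]{mcleish}.
\end{proof}

\section{Lemmas for the Jackknife Kernel}\label{app:kernel}
The first lemma is needed only when $\lambda/\log n\not\to\infty$. The second checks the assumptions for particular kernels.

\begin{lemma}\label{lem:small}
Under Assumptions~\ref{ass:kernel}, \ref{ass:density} and~\ref{ass:small}(ii) or (iii), there is $a>0$ such that $P(0<1+U_{i1}\le n^{-a}\text{ for some }i)\to0$.
\end{lemma}
\begin{proof}
Fix $i$. Let $z_{jr}=hk(X_{i+r},X_{j+r})$, $V_j=\prod_rz_{jr}$ and $S=\sum_{j\ne i}V_j$. Then $1+U_{i1}$ has the sign of $S$, and is at least $cS/n$ when positive. It suffices to show that $P(0<S<\epsilon^d)\le n^C\epsilon^\delta$ for some $\delta>0$ and all $\epsilon\in(0,1)$. We then take $\epsilon$ to be a large negative power of $n$ and sum over $i$.

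Assume (ii). If $t$ is a function of the observations other than $X_{j+r}$, then
\begin{equation}\label{eq:ball}
P(z_{jr}\ne0,\ |z_{jr}-t|\le\epsilon)\le C\epsilon^\delta.
\end{equation}
Taking $t=0$, we see that every non-zero $z_{jr}$ exceeds $\epsilon$ in modulus, outside an event of probability $Cn\epsilon^\delta$. Suppose that this holds and that $0<S<\epsilon^d$. If $V_j\ne0$ for some $j>i$, take the largest such $j$. Then
\[
S=\sum_{l<j,\ l\ne i}V_l+z_{jm}\prod_{r<m}z_{jr}.
\]
Neither the sum nor the product on the right involves $X_{j+m}$, and the product has modulus at least $\epsilon^m$. So an event of the form \eqref{eq:ball} occurs for this $j$. If there is no such $j>i$, take the smallest $j$ with $V_j\ne0$ and argue in the same way with $z_{j0}$ and $X_j$. A union bound over $j$ gives probability at most $Cn\epsilon^\delta$.

Assume (iii). Condition on which coordinates of $Z_i$ are within $h$ of the boundary. The corresponding variables $4/(1+\rho)$ are independent with bounded densities. By \eqref{eq:uniform}, $2^dS$ is the value at these variables of a multi-affine polynomial with integer coefficients bounded by $n$. There are at most $(2n+1)^{2^d}$ such polynomials. A non-zero one in $e$ variables has modulus below $\epsilon^e$ with probability at most $Ce\epsilon$, by induction on $e$ applied to the coefficient of one variable. A union bound finishes the proof.
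\end{proof}

\begin{lemma}\label{lem:kernel}
Let $K$ be an even probability density on $[-1,1]$ that is bounded, positive and non-increasing on $[0,1)$. Then Assumption~\ref{ass:kernel} holds. If $K$ is also a non-constant polynomial on $[0,1]$, then Assumption~\ref{ass:small}(ii) holds.
\end{lemma}
\begin{proof}
The function $\chi$ is continuous, positive and decreasing on $[0,1)$. So $1/\beta=\alpha\chi(\rho/\alpha)/\chi(\rho)-1$ is continuous and positive there. As $\rho\to1$, we have $\chi(\rho)\sim\int_\rho^1K$ and $1-\rho/\alpha\sim2(1-\rho)$. Monotonicity of $K$ gives $\liminf\chi(\rho/\alpha)/\chi(\rho)\ge2$. Thus $\beta$ is bounded. Since $\omega\ge1/2$ on $[0,1]$, so is $k_\rho$.

Now let $K$ have degree $g\ge1$, leading coefficient $c_K$, and a zero of order $e\ge0$ at $1$. Then $\chi(\rho/\alpha)/\chi(\rho)\to2^{e+1}$, so $\beta$ is also bounded away from zero. On $(0,1)$ and on $(1,\alpha)$, the even function $k_\rho$ is a polynomial of degree $g$. Its leading coefficients there are, respectively,
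\[
c_K\Bigl[\frac{1+\beta}{\omega(\rho)}-\frac{\beta}{\alpha^{g+1}\omega(\rho/\alpha)}\Bigr]
\qquad\text{and}\qquad
-\frac{c_K\beta}{\alpha^{g+1}\omega(\rho/\alpha)}.
\]
Concavity of $\omega$ on $[0,1]$ gives $\alpha\omega(\rho/\alpha)\ge\omega(\rho)$, so the bracket is at least one. Both coefficients are therefore bounded away from zero. On either piece, $|k_\rho(u)-t|\le\epsilon$ forces $u$ to lie within $C\epsilon^{1/g}$ of one of $g$ complex roots. The same holds for $k_1=K$, which gives (ii) with $\delta=1/g$.
\end{proof}

\end{document}
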